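# How much is lost by sharing measurements over a finite distance? Exact rates for scalar spatially invariant systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal estimation of a scalar field on $\mathbb R^d$ governed by a constant-coefficient evolution equation of first order in time. The full state is measured in noise, and both noises are white in time with rational spatial spectra. The decay rate $\theta$ of the Kalman gain has served as a proxy for the distance over which measurements matter. We determine the actual cost of limiting that distance to $R$. For a smooth local average of the state, the best estimator that sees only measurements within distance $R$ has excess variance with exact exponent $2\gamma$. Here $\gamma\le\theta$ is given by the zeros of an explicit polynomial, and the inequality can be strict. On the line, the best observer whose gain is supported within distance $R$ has exact exponent $2\theta$. For the dynamics $-(-\nabla^2)^n$ with white noises, in every dimension, we compute the leading term of the gain and show that the second loss has order $R^{-3}e^{-2\theta R}$. For these plants and radial averages, the first loss is $R^{-3/2}e^{-2\theta R}(\Phi(R)+o(1))$ with $\Phi$ explicit and periodic.

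## I. Introduction

The Kalman filter [2] of a spatially distributed plant uses all measurements to estimate the state at each site. In a large system one would prefer to use only nearby measurements, and to know what this costs.

For spatially invariant systems (SIS), Bamieh, Paganini and Dahleh [3] proved exponential decay of optimal gains by analytic continuation of their Fourier symbols. The work closest to ours is that of Arbelaiz, Bamieh, Hosoi and Jadbabaie [1]. For scalar plants on the line, they show that $e^{-\eta x}L$ is tempered for $|\eta|<\theta$, where $L$ is the Kalman gain and $\theta$ is set by the branch points of its symbol. For the symbol $-a\lambda^{2n}$ and white noises of strengths $\sigma_w,\sigma_v$, their main theorem gives

$$\theta=\sin\Big(\frac{\pi}{4n}\Big)\Big(\frac{\sigma_w}{a\sigma_v}\Big)^{1/2n}.\tag{1}$$

They also give a matching condition under which the gain is point-supported. Later work treats delays [4] and complete decentralization of the linear quadratic regulator (LQR) [5].

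For the LQR on networks, truncated gains are analyzed in [6], [7]. Zhou and Matias [8] obtain exponentially small losses by truncating and repairing the optimal closed-loop responses. These guarantees bound the loss from above, and so identify radii that suffice. We seek the radius that a given plant requires, which calls for lower bounds over all estimators. A classical precedent in time series is the link, due to Grenander and Rosenblatt [9], between analyticity of a spectral density and geometric convergence of finite-past prediction errors.

*Main Contributions.*

1. For scalar SIS with full-state measurements and rational noise spectra, in any dimension, we find the exact exponent of the loss caused by ignoring distant measurements. On the line, we also find the exact exponent of the loss caused by restricting the support of the gain.
2. We sharpen (1) to an asymptotic formula for the gain, valid in every dimension. For the same plants we obtain the leading term of the first loss for radial averages, and the exact order of the second.
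3. We show that the decay of the gain can understate the value of distant measurements by an unbounded factor. This happens under advection and under the matching condition.

*Paper Structure.* Section II collects standard tools. Section III poses the problems and summarizes the results. Section IV treats general plants, Section V treats operators of even order, and Section VI gives examples. Section VII concludes. Three technical lemmas are proved in the appendices.

## II. Mathematical Preliminaries

*a) Notation.* We set $\hat f(\lambda)=\int f(x)e^{-i\lambda\cdot x}dx$, so the transform of a convolution kernel is the symbol of its operator. The ball $\{|x|<R\}$ is $B_R$, and $S_d$ is the area of the unit sphere in $\mathbb R^d$, with $S_1=2$. We write $\mathscr S_\eta=\{\lambda\in\mathbb C^d:|\Im\lambda|<\eta\}$. Complex powers are principal, and $-\log0=\infty$. The notation $f\asymp g$ means that $f/g$ stays between two positive constants for large $R$.

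The smooth cutoff $\chi_R$ equals $1$ on $B_{R-1}$, vanishes outside $B_R$, and has derivatives bounded uniformly in $R\ge2$. The sine transform $\mathcal Sf(\omega)=\sqrt{2/\pi}\int_0^\infty f(t)\sin(\omega t)\,dt$ is a unitary involution of $L^2(0,\infty)$.

*b) Complex analysis.* We use four classical facts; see [10] for the last two.

**(F1)** (Hurwitz) On a connected open set, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

**(F2)** (Harnack, Carathéodory) Let $f$ be holomorphic with $\Re f>0$ on $|\zeta|<r_2$. For $|\zeta|\le r_1<r_2$ and $C=\frac{r_2+r_1}{r_2-r_1}$, we have $\Re f(\zeta)\ge\Re f(0)/C$ and $|f(\zeta)|\le C|f(0)|$.

**(F3)** (Watson's lemma for loops) Let $F=\sum_{l\ge l_0}c_l(\zeta-\zeta_0)^{l/2}$ near $\zeta_0$. Integrate $Fe^{ix\zeta}$ around a short vertical cut rising from $\zeta_0$. As $x\to+\infty$, the integral has the asymptotic expansion $e^{ix\zeta_0}\sum c_l'x^{-l/2-1}$, where $|c_l'|=2\pi|c_l/\Gamma(-l/2)|$.

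**(F4)** (Bessel asymptotics) For $\Re\zeta>0$, the kernel with symbol $(|\lambda|^2+\zeta^2)^{-1}$ is

$$G_\zeta(x)=\frac1{2\zeta}\Big(\frac{\zeta}{2\pi r}\Big)^{(d-1)/2}e^{-\zeta r}\,W(\zeta r),\qquad r=|x|,$$

where $W(\zeta)=\sqrt{2\zeta/\pi}\,e^{\zeta}K_{d/2-1}(\zeta)$. The function $W-1$ and each of its derivatives are $O(1/|\zeta|)$ for $\Re\zeta>0$, $|\zeta|\ge1$.

## III. Problem Formulation & Main Results

### A. The spatially invariant system

For $x\in\mathbb R^d$ and $t\ge0$, consider

$$\partial_t\psi=\mathcal A\psi+\mathcal Bw,\qquad y=\psi+\mathcal Gv,\qquad\psi(0)=0.\tag{2}$$

**Assumption 1.** The fields are real and scalar. The noises $w,v$ are independent, Gaussian, and white in space and time.

**Assumption 2.** $\mathcal A$ is a differential operator with real constant coefficients. Its symbol is $\alpha+i\beta$, with real polynomials $\alpha,\beta$ and $\sup_{\mathbb R^d}\alpha<\infty$.

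**Assumption 3.** $\mathcal B,\mathcal G$ are bounded real convolution operators. Each of $b=|\hat{\mathcal B}|^2$ and $g=|\hat{\mathcal G}|^2$ is a quotient of real polynomials that are bounded below by positive constants on $\mathbb R^d$.

These assumptions hold throughout. They cover the plants with full-state measurements in [1]; Remark 1 addresses the initial condition.

Write $b/g=p/q$ with $p,q$ coprime and positive on $\mathbb R^d$, and set

$$\mu=\sqrt{\alpha^2+p/q},\qquad\nu=\mu+i\beta,\qquad\hat L=\alpha+\mu>0,\qquad\hat P=g\hat L.$$

As in [1], $\hat L$ and $\hat P$ are the symbols of the Kalman gain and of the error covariance. They satisfy the Riccati equation

$$b+2\alpha\hat P=g\hat L^2.\tag{3}$$

The functions $b^{\pm1},g^{\pm1},\mu^{\pm1}$ grow at most polynomially on $\mathbb R^d$.

### B. The constrained filtering problems

A *probe* is a nonzero real $\phi\in C_c^\infty(\mathbb R^d)$. We fix $R_0$ with $\operatorname{supp}\phi\subset B_{R_0}$. The Kalman filter estimates $\langle\phi,\psi\rangle$ with steady-state variance $J_\infty=(2\pi)^{-d}\int\hat P|\hat\phi|^2d\lambda$.

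**Definition III.1 (Window loss).** Let $J_{R,T}$ be the conditional variance of $\langle\phi,\psi(T)\rangle$ given $y$ on $B_R\times(0,T)$. The *window loss* is

$$\Delta_\phi(R)=\lim_{T\to\infty}J_{R,T}-J_\infty .$$

This definition allows every estimator, including nonlinear ones and those with unlimited memory.

Next consider the observer $\partial_t\tilde\psi=\mathcal A\tilde\psi+K*(y-\tilde\psi)$. If $\Re\hat K>\alpha$, every mode is stable, and the error has spectral density $\hat P_K=(b+g|\hat K|^2)/(2\Re\hat K-2\alpha)$.

**Definition III.2 (Gain loss).** The *gain loss* is

$$\Delta_{\rm g}(R)=\inf_K\,(2\pi)^{-d}\int(\hat P_K-\hat P)\,d\lambda,$$

over real distributions $K$ supported in $\overline B_R$ with $\Re\hat K>\alpha$ on $\mathbb R^d$.

The second constraint limits only the length of direct links. Distant measurements can still reach a site through the estimates of its neighbors.

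### C. Main results

Let $\theta\in[0,\infty]$ be the largest $\eta$ for which $\hat L$ extends holomorphically to $\mathscr S_\eta$. For $d=1$ this is the rate of [1]: the distance from the real axis to the nearest branch point or pole. Our second rate also involves the temporal frequency $\omega$:

$$D(\lambda,\omega)=q(\lambda)\big[\alpha(\lambda)^2+(\beta(\lambda)+\omega)^2\big]+p(\lambda),$$

$$\gamma=\inf\{|\Im\lambda|:\ \lambda\in\mathbb C^d,\ \omega\in\mathbb R,\ D(\lambda,\omega)=0\}\in[0,\infty].\tag{4}$$

**Theorem (informal).** *The window loss has exponent $2\gamma$ (Theorem IV.4). If $d=1$, the gain loss has exponent $2\theta$ (Theorem IV.5). For $\mathcal A=-a(-\nabla^2)^n$ with white noises, both rates equal (1) and the polynomial factors are determined as well (Theorem V.1).*

## IV. Spatial Locality of Optimal Estimators for SIS

### A. The window loss

We use the duality between estimation and control [2]. For real distributions $z,u$ on $\mathbb R^d\times(0,\infty)$, put

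$$\mathcal J(z,u)=(2\pi)^{-d}\int_0^\infty\!\!\int\big(b|\hat z|^2+g|\hat u|^2\big)\,d\lambda\,dt .$$

Call $(z,u)$ *admissible* if $\mathcal J(z,u)<\infty$ and, mode by mode for almost every $\lambda$,

$$\partial_tz=\mathcal A^*z-u,\qquad z(0)=\phi.\tag{5}$$

Here $u(x,t)$ is the weight given to the measurement taken at $x$ a time $t$ ago. The Kalman filter corresponds to

$$\hat z_*=\hat\phi\,e^{-t\nu},\qquad\hat u_*=\hat L\hat z_* .$$

The next two lemmas are proved in Appendix I.

**Lemma IV.1 (Duality).** *The limit in Definition III.1 exists in $[0,\infty]$, and:*

*(a) If $(z,u)$ is admissible and $u\in L^2$ vanishes for $|x|>R$, then $\Delta_\phi(R)\le\mathcal J(z-z_*,u-u_*)$.*

*(b) If $\Delta_\phi(R)<\infty$, then some admissible pair with $u=0$ for $|x|>R$ satisfies $\mathcal J(z-z_*,u-u_*)\le\Delta_\phi(R)$.*

**Lemma IV.2 (Tails along a sequence).** *On $\mathbb R$, let $\hat f=\hat h\,(a_1+a_2\sqrt\varrho)/a_3$. Here $h\in C_c^\infty(\mathbb R;\mathbb C)$, the $a_j$ are complex polynomials, $a_3$ has no real zero, and $\varrho$ is rational, finite and positive on $\mathbb R$. Suppose that, for some $\eta>0$ and some sequence $R_k\to\infty$,*

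$$\int_{R_k<|x|<R_k+1}|f|^2\,dx=O(e^{-2\eta R_k}).$$

*Then $\hat f$ extends holomorphically to $|\Im\zeta|<\eta$.*

The following lemma explains the definition (4).

**Lemma IV.3 (Stable continuation).** *If $\gamma>0$, then $\nu$ extends holomorphically to $\mathscr S_\gamma$ with $\Re\nu>0$. In particular, $\gamma\le\theta$.*

*Proof.* As $\omega\to\infty$, $\omega^{-2}D(\cdot,\omega)\to q$ locally uniformly. By (F1), $q$ has no zero in $\mathscr S_\gamma$. Consider the quadratic equation $(s-i\beta)^2=\alpha^2+p/q$. It has the root $s=-i\omega$ exactly when $D(\lambda,\omega)=0$, so it has no imaginary root for $\lambda\in\mathscr S_\gamma$.

For real $\lambda$ the roots are $i\beta\pm\mu$. By connectedness, there is one root in each open half-plane throughout $\mathscr S_\gamma$. The right-hand root is simple, hence holomorphic, and it extends $\nu$. Finally, $\hat L=\alpha+\nu-i\beta$. ∎

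**Theorem IV.4 (Exponent of the window loss).** *Under Assumptions 1–3, for every $d\ge1$ and every probe $\phi$,*

$$\lim_{R\to\infty}-\frac{\log\Delta_\phi(R)}{2R}=\gamma .$$

*Proof.* *Step 1: an estimator attaining the rate.* The pair $z=e^{-t}\phi$, $u=(\mathcal A^*+1)z$ shows that $\Delta_\phi$ is bounded for $R\ge R_0$. Hence the lower limit is at least $0$.

Now let $0<\eta<\eta'<\gamma$, let $\mathbf e$ be a unit vector, and put $\lambda=\xi+i\eta'\mathbf e$ with $\xi\in\mathbb R^d$. Applying (F2) to $\zeta\mapsto\nu(\xi+\zeta\mathbf e)$ gives

$$\Re\nu(\lambda)\ge\mu(\xi)/C,\qquad|\nu(\lambda)|\le C|\nu(\xi)|,$$

with $C$ independent of $\xi$. The function $\hat\phi$ decreases rapidly on tubes of finite width. A contour shift and Plancherel's identity therefore give, for every $j\ge0$ and multi-index $l$,

$$\int_0^\infty\|e^{\eta'\mathbf e\cdot x}\partial_t^j\partial_x^lz_*\|^2dt=(2\pi)^{-d}\int\frac{|\nu(\lambda)^j\lambda^l\hat\phi(\lambda)|^2}{2\Re\nu(\lambda)}\,d\xi<\infty .$$

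A finite sum of the weights $e^{\eta'\mathbf e\cdot x}$ dominates $e^{\eta|x|}$. Thus $e^{\eta|x|}\partial_t^j\partial_x^lz_*\in L^2$.

For $R\ge R_0+2$, take $z=\chi_Rz_*$ and $u=(\mathcal A^*-\partial_t)z$. This pair is admissible, and $u$ vanishes outside $B_R$. Its difference from $(z_*,u_*)$ is supported in $|x|\ge R-1$ and is bounded there by finitely many derivatives of $z_*$. Since $b,g$ are bounded, Lemma IV.1(a) gives $\Delta_\phi(R)\le Ce^{-2\eta R}$. So the lower limit is at least $\gamma$.

*Step 2: a small loss forces analyticity along lines.* Suppose the upper limit exceeds some $\eta>0$. We show that $\gamma\ge\eta$. Choose $R_k\to\infty$ with $\sum_ke^{2\eta R_k}\Delta_\phi(R_k)<\infty$.

For the pair in Lemma IV.1(b), $\phi*u$ vanishes for $|x|>R_k+R_0$. Since $|\hat\phi|^2\le Cg$,

$$\int_0^\infty\!\!\int_{|x|>R_k+R_0}|\phi*u_*|^2\,dx\,dt\le\|\phi*(u_*-u)\|^2\le C\Delta_\phi(R_k).\tag{6}$$

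Choose any orthonormal coordinates $x=(x_1,x')$. Extend $\phi*u_*$ by zero to $t<0$, and let $f_{\xi',\omega}(x_1)$ be its Fourier transform in $(x',t)$. The transform of $f_{\xi',\omega}$ in $x_1$ is

$$F_\omega(\zeta)=\frac{H(\zeta)}{\nu(\zeta)+i\omega},\qquad H=\hat\phi^{\,2}\hat L,$$

where symbols are evaluated at $(\zeta,\xi')$. By (6) and the theorems of Plancherel and Tonelli,

$$\sum_ke^{2\eta R_k}\int_{|x_1|>R_k+R_0}|f_{\xi',\omega}|^2\,dx_1<\infty\quad\text{for almost every }(\xi',\omega).$$

The function $F_\omega=\hat\phi^{\,2}q(\alpha+\mu)(\mu-i\beta-i\omega)/D$ has the form required in Lemma IV.2. For these $(\xi',\omega)$, it therefore extends holomorphically to the strip $\Sigma=\{|\Im\zeta|<\eta\}$.

*Step 3: $D$ has no zero in $\mathscr S_\eta$.* Almost every $\xi'$ has three properties:

- $F_\omega$ is holomorphic on $\Sigma$ for almost every $\omega$.
- $\hat\phi(\cdot,\xi')$ is not identically zero.
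- $p(\cdot,\xi')$ and $q(\cdot,\xi')$ have no common complex zero.

The last holds because, by Gauss's lemma, some polynomial combination of $p$ and $q$ is a nonzero polynomial in $\xi'$ alone. Fix such a $\xi'$; if $d=1$ there is nothing to fix. The identity $1/F_\omega-1/F_{\omega'}=i(\omega-\omega')/H$ extends $H\not\equiv0$ meromorphically to $\Sigma$. Then $\nu=H/F_\omega-i\omega$ is meromorphic on $\Sigma$ as well.

We claim that $\nu$ maps $\Sigma$ into the open right half-plane, as it does the real axis. Otherwise $\nu$ is nonconstant, and $\nu(\Sigma)$ is a connected open subset of the Riemann sphere that meets $i\mathbb R\cup\{\infty\}$. It then contains a segment of $i\mathbb R$. For almost every $-i\omega$ in this segment, $H=(\nu+i\omega)F_\omega$ vanishes at a point where $\nu=-i\omega$. This gives $H$ uncountably many zeros, a contradiction.

Consequently, for every real $\omega$, the function

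$$\alpha^2+p/q+(\beta+\omega)^2=\big(\nu(\zeta)+i\omega\big)\big(\overline{\nu(\bar\zeta)}-i\omega\big)$$

has no pole and no zero in $\Sigma$. By the third property, $q(\cdot,\xi')$ has no zero in $\Sigma$, and so neither does $D((\cdot,\xi'),\omega)$. Since $D>0$ for real arguments, (F1) extends this conclusion to every real $\xi'$. Every point of $\mathscr S_\eta$ has the form $(\zeta,\xi')$ in some orthonormal coordinates. Hence $\gamma\ge\eta$. ∎

**Corollary 1 (Lossless windows).** *For any probe, $\Delta_\phi(R)=0$ for some finite $R$ if and only if $\mathcal A$ is a multiple of the identity and $b/g$ is constant.*

*Proof.* If the loss vanishes for some $R$, it vanishes for all larger $R$, so $\gamma=\infty$. By Lemma IV.3 and Liouville's theorem, $\nu$ is constant. The odd polynomial $\beta$ is then zero, and $\alpha^2+p/q$ is constant. So the polynomial $\alpha$ is bounded, hence constant, and $p/q$ is constant too.

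Conversely, under these conditions $u_*(t)$ is a multiple of $\phi$ for every $t$, and Lemma IV.1(a) applies to $(z_*,u_*)$. ∎

### B. The gain loss

By (3),

$$h:=\hat P_K-\hat P=\frac{g\,|\hat K-\hat L|^2}{2\big(\mu+\Re(\hat K-\hat L)\big)}.\tag{7}$$

Thus $\epsilon=|\hat K-\hat L|$ satisfies $\epsilon^2\le(2h/g)(\mu+\epsilon)$, which implies $\epsilon\le\sqrt{2h\mu/g}+2h/g$.

For real $f\in C_c^\infty(\{|x|>R\})$ we have $\langle L,f\rangle=\langle L-K,f\rangle$. Applying Parseval's identity and the Cauchy–Schwarz inequality, and taking the infimum over $K$, we obtain

$$|\langle L,f\rangle|\le\Big(\frac{2\Delta_{\rm g}(R)}{(2\pi)^d}\int\frac{\mu|\hat f|^2}{g}\,d\lambda\Big)^{1/2}+2\Delta_{\rm g}(R)\sup\frac{|\hat f|}{g}.\tag{8}$$

**Theorem IV.5 (Exponent of the gain loss).** *Under Assumptions 1–3 with $d=1$,*

$$\lim_{R\to\infty}-\frac{\log\Delta_{\rm g}(R)}{2R}=\theta .$$

*Proof.* The symbol $\hat L$ has finitely many singular points, none of them real, so $\theta>0$. Let $0<\eta<\theta$. The symbol also continues with polynomial growth to the half-planes $|\Re\zeta|>C$. Cauchy's estimates give $|\hat L^{(j)}(\zeta)|\le C_j(1+|\zeta|)^{j_0-j}$ on $|\Im\zeta|\le\eta$, for a fixed $j_0$.

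For each $l$, a high enough derivative of $\zeta^l\hat L$ is thus $O((1+|\zeta|)^{-2})$ on this strip. A contour shift yields $|L^{(l)}(x)|\le C_le^{-\eta|x|}$ for $|x|\ge1$. Hence $K=\chi_RL$ satisfies

$$|\hat K-\hat L|\le C_l\,e^{-\eta R}(1+|\lambda|)^{-l}\quad\text{for every }l.$$

For large $R$ this gives $|\hat K-\hat L|\le\mu/2$. So $K$ is feasible, and (7) gives $\Delta_{\rm g}(R)\le Ce^{-2\eta R}$.

Conversely, suppose $\Delta_{\rm g}(R_k)\le e^{-2\eta R_k}$ with $\eta>0$ and $R_k\to\infty$. For a probe $\phi$, (8) with $f=\phi(x-\cdot)$ gives $|L*\phi(x)|\le Ce^{-\eta R_k}$ for $|x|>R_k+R_0$. By Lemma IV.2, $\hat\phi\hat L$ is holomorphic on $\mathscr S_\eta$. The transforms of probes have no common zero, so $\hat L$ is holomorphic there too. Thus $\eta\le\theta$. ∎

## V. Differential Operators of Even Order: Gain & Performance Asymptotics

Let $\mathcal A=-a(-\nabla^2)^n$, $\mathcal B=\sigma_w$ and $\mathcal G=\sigma_v$, with $a,\sigma_w,\sigma_v>0$. For $d=1$ this is the plant behind (1).

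We normalize $a=\sigma_w=\sigma_v=1$. To restore units, measure all lengths, including those of the measure $\phi$, in multiples of $\ell=(a\sigma_v/\sigma_w)^{1/2n}$. Then multiply $L$ by $\ell^{-d}\sigma_w/\sigma_v$ and both losses by $\ell^{-d}\sigma_w\sigma_v$.

For this plant we also admit as probes the real compactly supported measures in $H^{-n}(\mathbb R^d)$. They have $J_\infty<\infty$, and Lemma IV.1 holds for them. The point value $\phi=\delta$ is included when $d<2n$.

Let $m_1,\dots,m_{2n}$ be the roots of $\zeta^{4n}=-1$ with positive real part. The two with the smallest real part are $m$ and $\bar m$, where

$$m=\sin\frac\pi{4n}+i\Omega,\qquad\Omega=\cos\frac\pi{4n}.$$

A zero of $D$ has $\lambda\cdot\lambda=-k^2m_j^2$ for some $j$ and some $k\ge1$. Hence

$$2|\Im\lambda|^2\ge|\lambda\cdot\lambda|-\Re(\lambda\cdot\lambda)=2k^2(\Re m_j)^2 .$$

Also, $\hat L$ branches at $(im,0,\dots,0)$. So $\gamma=\theta=\sin(\pi/4n)$, in agreement with (1). Define

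$$Q(\zeta)=\prod_{j=1}^{2n}(\zeta+m_j),\qquad M(\zeta)=\int e^{\zeta x_1}\phi(dx),\qquad N=M(m)Q(m).$$

**Theorem V.1 (Sharp asymptotics).** *For this plant and all $n,d\ge1$, the following hold.*

*(i) As $r=|x|\to\infty$,*

$$L(x)=-\frac{\sqrt{8n}}{(2\pi)^{d/2}}\,\frac{e^{-\theta r}}{r^{(d+2)/2}}\Big(\Re\big[m^{d/2-1}e^{-i\Omega r}\big]+o(1)\Big).$$

*(ii) For every radial probe, $\Delta_\phi(R)=R^{-3/2}e^{-2\theta R}\big(\Phi(R)+o(1)\big)$ as $R\to\infty$, where*

$$\Phi(R)=\frac{S_d}{(2\pi)^d}\sqrt{\frac{\pi}{32n}}\left(\frac{|N|^2}{\theta^{5/2}}+\Re\big[N^2m^{d-3/2}e^{-2i\Omega R}\big]\right).$$

*(iii) $\Delta_{\rm g}(R)\asymp R^{-3}e^{-2\theta R}$, and the truncation of $L$ to $\overline B_R$ attains this order.*

Since $\theta<1=|m|$, the function $\Phi$ is bounded away from zero whenever $M(m)\ne0$. This holds for every nonnegative probe supported in $B_1$. The least window radius with loss at most $\varepsilon$ is then

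$$R=\frac1{2\theta}\Big(\log\frac1\varepsilon-\frac32\log\log\frac1\varepsilon\Big)+O(1).$$

For the gain loss, $3/2$ is replaced by $3$.

The proof examines the optimal weights near $|x|=R$ at times of order $\sqrt R$. For a radial function $f(r,t)$, set

$$(\mathcal U_Rf)(s,\tau)=Re^{\theta R}(R+s)^{(d-1)/2}f(R+s,\sqrt R\,\tau),\qquad s>-R,\ \tau>0 .$$

In polar coordinates,

$$\|f\|^2=S_dR^{-3/2}e^{-2\theta R}\|\mathcal U_Rf\|^2,\qquad\mathcal U_R(\partial_t-\mathcal A)=\mathcal D_R\,\mathcal U_R,\tag{9}$$

where the norms are space-time $L^2$ norms and

$$\mathcal D_R=R^{-1/2}\partial_\tau+\Big(-\partial_s^2+\frac{(d-1)(d-3)}{4(R+s)^2}\Big)^n .$$

By compactness, it suffices to prove (i) and (ii) along sequences $R\to\infty$ on which $e^{-i\Omega R}$ converges. Fix such a sequence and call the limit $\varsigma$. The next lemma is proved in Appendix II.

**Lemma V.2 (Profile at the edge of the window).** *Let $\phi$ be any real radial measure of compact support, and let $Z_R=\mathcal U_Rz_*$ on $s\ge0$. Define $Z$ through its sine transform in $\tau$:*

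$$\mathcal SZ(s,\sigma)=\frac{\sigma}{n(2\pi)^{d/2}}\,\Re\big[c_\phi\,e^{-m(s+\sigma^2/4n)}\big],\qquad c_\phi=m^{(d+1)/2}M(m)\,\varsigma .$$

*For every $l\ge0$, $\partial_s^l\mathcal SZ_R\to\partial_s^l\mathcal SZ$ pointwise. For large $R$,*

$$|\partial_s^l\mathcal SZ_R(s,\sigma)|\le C_l\exp\big(-\theta s-\tfrac\theta4\sigma^{1/2n}\big).$$

It follows that $Z_R$ is smooth up to $\tau=0$ and vanishes there. By dominated convergence, every derivative of $Z_R$ converges in $L^2$ to that of $Z$. This holds both on the quadrant $s,\tau>0$ and on the half-line $s=0$.

### A. The gain

*Proof of (i).* Take $\phi=\delta$. At $t=0$, the transform of $\partial_tz_*$ is $-\mu$. Since $\hat L-\mu$ is a polynomial, $L(x)=-\partial_tz_*(x,0)$ for $x\ne0$. Thus, for $|x|=R$,

$$-R^{(d+2)/2}e^{\theta R}L(x)=\partial_\tau Z_R(0,0)=\sqrt{2/\pi}\int_0^\infty\sigma\,\mathcal SZ_R(0,\sigma)\,d\sigma .$$

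We have $\int_0^\infty\sigma^2e^{-m\sigma^2/4n}d\sigma=\frac{\sqrt\pi}4(4n/m)^{3/2}$. By Lemma V.2, the right side above tends to $\sqrt{8n}\,(2\pi)^{-d/2}\Re[m^{d/2-1}\varsigma]$. ∎

### B. Performance

*Proof of (ii).* *Step 1: the limit problem.* The real polynomial $Q$ satisfies $Q(\zeta)Q(-\zeta)=\zeta^{4n}+1$. Let $E$ and $\partial_s^{2n}E$ lie in $L^2(\mathbb R\times(0,\infty))$, with $E=Z$ for $s>0$. Plancherel's identity gives

$$\|E\|^2+\|\partial_s^{2n}E\|^2=\|Q(-\partial_s)E\|^2\ge I:=\int_0^\infty\!\!\int_0^\infty|Q(-\partial_s)Z|^2\,ds\,d\tau.\tag{10}$$

Equality holds if $Q(-\partial_s)E=0$ for $s<0$.

To evaluate $I$, use the unitarity of $\mathcal S$, the identities $Q(-\partial_s)e^{-ms}=Q(m)e^{-ms}$ and $(\Re\zeta)^2=\frac12(|\zeta|^2+\Re\zeta^2)$, and

$$\int_0^\infty\!\!\int_0^\infty\sigma^2e^{-2\zeta(s+\sigma^2/4n)}\,ds\,d\sigma=\frac{\sqrt\pi\,(2n)^{3/2}}{8\,\zeta^{5/2}},\qquad\zeta\in\{\theta,m\}.$$

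The result is

$$I=\frac1{(2\pi)^d}\sqrt{\frac\pi{32n}}\Big(|N|^2\theta^{-5/2}+\Re\big[N^2m^{d-3/2}\varsigma^2\big]\Big).$$

So $\Phi(R)\to S_dI$ along our sequence. It remains to show that $I_R:=S_d^{-1}R^{3/2}e^{2\theta R}\Delta_\phi(R)$ tends to $I$.

*Step 2: upper bound.* For $0\le l<2n$, let $h_l$ solve $Q(-\partial_s)h_l=0$ with $h_l^{(j)}(0)=\delta_{jl}$ for $0\le j<2n$. Each $h_l$ is a combination of the $e^{m_js}$, so it decays as $s\to-\infty$. Let $\chi$ be smooth, equal to $1$ on $[-1/4,0]$ and to $0$ on $(-\infty,-1/2]$. Put $E_R=Z_R$ for $s\ge0$, and

$$E_R(s,\tau)=\chi(s/R)\sum_{l<2n}\partial_s^lZ_R(0,\tau)\,h_l(s)\qquad(s<0).$$

The $s$-derivatives of order below $2n$ match at $s=0$. By Lemma V.2, $E_R$ converges in $L^2_\tau H^{2n}_s$ to a function $E$ attaining equality in (10). Moreover, $\partial_\tau E_R$ is bounded in $L^2$, $E_R(\cdot,0)=0$, and $E_R$ is supported in $s\ge-R/2$. Hence $\mathcal D_RE_R\to(-\partial_s^2)^nE$ in $L^2$.

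Let $e=\mathcal U_R^{-1}E_R$, $z=z_*-e$ and $u=u_*+(\partial_t-\mathcal A)e$. This pair is admissible and $u\in L^2$. For $|x|>R$ we have $z=0$, and therefore $u=0$. Lemma IV.1(a) and (9) give

$$I_R\le\|E_R\|^2+\|\mathcal D_RE_R\|^2\longrightarrow I .$$

*Step 3: lower bound.* Take the pair in Lemma IV.1(b) and average it over the orthogonal group. This preserves admissibility and the support condition. By convexity, it does not increase the distance to the radial pair $(z_*,u_*)$. Now put $E_R=\mathcal U_R(z_*-z)$. By (9),

$$\|E_R\|^2+\|\mathcal D_RE_R\|^2\le I_R,\qquad\mathcal D_R(E_R-Z_R)=0\ \text{ for }s>0 .$$

The numbers $I_R$ are bounded by Step 2. Extend $E_R$ and $\mathcal D_RE_R$ by zero to $s\le-R$. Along a subsequence realizing $\liminf I_R$, they converge weakly in $L^2$, say to $E$ and $F$.

For every test function $\varphi$ on $\mathbb R\times(0,\infty)$, we have $\mathcal D_R^*\varphi\to(-\partial_s^2)^n\varphi$ in $L^2$. Hence $F=(-\partial_s^2)^nE$, and $\partial_s^{2n}(E-Z)=0$ for $s>0$. For almost every $\tau$, the function $E-Z$ is thus a square-integrable polynomial on $s>0$, so it vanishes. Weak lower semicontinuity and (10) give $\liminf I_R\ge I$. ∎

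*Proof of (iii).* Let $K$ be the truncation of $L$ to $\overline B_R$. By (i), for large $R$,

$$|\hat K-\hat L|\le\int_{|x|>R}|L|\,dx\le\tfrac12\le\tfrac\mu2 .$$

So $K$ is feasible. By (7), its loss is at most $\int_{|x|>R}L^2dx\le CR^{-3}e^{-2\theta R}$.

For the lower bound, fix a nonzero $\varphi\ge0$ in $C_c^\infty(0,1)$, and take

$$f(x)=\varphi(|x|-R)\,\Re\big[m^{d/2-1}e^{-i\Omega|x|}\big].$$

The integral $\int\varphi(s)\cos^2(\Omega s+s_0)\,ds$ has a positive lower bound independent of $s_0$. So (i) gives $|\langle L,f\rangle|\ge C^{-1}R^{(d-4)/2}e^{-\theta R}$. Also, $\|f\|_{H^n}^2+\|f\|_{L^1}\le CR^{d-1}$. Inequality (8) becomes

$$R^{(d-4)/2}e^{-\theta R}\le CR^{(d-1)/2}\Delta_{\rm g}(R)^{1/2}+CR^{d-1}\Delta_{\rm g}(R).$$

By the upper bound, the last term is negligible compared with the left side. The lower bound follows. ∎

## VI. Case Studies

In this section $d=1$ and $\rho=\sigma_w/\sigma_v$.

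### A. Diffusion

*White noises.* For $n=1$ we have $m=e^{i\pi/4}$ and $Q(m)^2=8i$. In normalized units, the loss in estimating a point value is

$$\Delta_\delta(R)=\sqrt{\frac2\pi}\;\frac{e^{-\sqrt2R}}{R^{3/2}}\Big(2^{5/4}+\cos\big(\sqrt2R-\tfrac{3\pi}8\big)+o(1)\Big).$$

*Correlated measurement noise.* In the dimensionless variables of [1, Sec. VI-A], $\alpha=-\lambda^2$ and $b/g=4+4\Pi_*^2\lambda^2$, where $\Pi_*$ measures the correlation length of the noise. Then $D=\lambda^4+4\Pi_*^2\lambda^2+X$ with $X=4+\omega^2$. The least value of $(\Im\lambda)^2$ over its roots is

$$\Pi_*^2+\tfrac12\sqrt X\quad\text{if }X\ge4\Pi_*^4,\qquad2\Pi_*^2-\sqrt{4\Pi_*^4-X}\quad\text{otherwise}.$$

This increases with $X$, so $\gamma$ is attained at $\omega=0$. For $\Pi_*\ne1$ it equals the rate $\theta$ computed in [1].

At the matching value $\Pi_*=1$, the gain is point-supported and $\theta=\infty$, but $\gamma=\sqrt2$. Matching maximizes $\gamma$, yet improves on white noise only by the factor $\sqrt2$.

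### B. Advection and dispersion

Let $\mathcal A=\kappa\partial_x^2-c\,\partial_x$ with $\kappa>0$ and white noises. The gain does not depend on $c$, and $\theta=\sqrt{\rho/2\kappa}$. Here $D=\kappa^2\lambda^4+(\omega-c\lambda)^2+\rho^2$.

At $\lambda=(1+i)\eta$ and $\omega=c\eta$, we have $D=\rho^2-4\kappa^2\eta^4-c^2\eta^2$. Whenever $|\Im\lambda|=\eta$, we have $\Re D\ge\rho^2-8\kappa^2\eta^4-c^2\eta^2$. Therefore

$$4\kappa^2\gamma^4+c^2\gamma^2\le\rho^2\le8\kappa^2\gamma^4+c^2\gamma^2 .$$

Thus $\gamma<\theta$ for every $c\ne0$, and $|c|\gamma\to\rho$ as $|c|\to\infty$.

For $\mathcal A=-\partial_x^3$ with white noises, $\hat L=\rho$, so the filter is completely decentralized in the sense of [1]. However, $D=(\lambda^3+\omega)^2+\rho^2$ has roots that approach the real axis as $|\omega|\to\infty$. Hence $\gamma=0$, and the window loss of every probe decays more slowly than any exponential.

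## VII. Conclusion & Future Work

*Conclusion.* For scalar SIS under Assumptions 1–3, discarding measurements beyond distance $R$ incurs a loss with exponent $2\gamma$. On the line, restricting the gain to that distance incurs a loss with exponent $2\theta$. For $-(-\nabla^2)^n$ with white noises the two rates agree, and Theorem V.1 gives the polynomial factors in every dimension.

*Future Work.* We have not treated vector-valued states or partial measurements. Also open are the exponent of the gain loss for general plants with $d\ge2$ and the leading constant in Theorem V.1(iii).

## Appendix I: Duality & Tail Estimates

### A. Proof of Lemma IV.1

Let $u\in C_c^\infty(B_R\times(0,T))$, and let $z$ solve (5). For either kind of probe, $z\in L^2(\mathbb R^d\times(0,T))$. Variation of constants gives

$$\langle\phi,\psi(T)\rangle-\int_0^T\langle u(t),y(T-t)\rangle\,dt=\int_0^T\big(\langle\mathcal B^*z(t),w(T-t)\rangle-\langle\mathcal G^*u(t),v(T-t)\rangle\big)\,dt .$$

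The variance of this error is $\mathcal J_T(z,u)$, the part of $\mathcal J$ over $(0,T)$. Gaussian conditional expectations are linear projections, and $\mathcal J_T$ is continuous in $u\in L^2$. So $J_{R,T}$ is the infimum of $\mathcal J_T$ over $u\in L^2(B_R\times(0,T))$. In particular, it is nondecreasing in $T$.

For an admissible pair and almost every $\lambda$, the function $\hat z(\lambda,\cdot)$ lies in $H^1(0,\infty)$ and so tends to zero. By (3),

$$b|\hat z|^2+g|\hat u|^2+\partial_t\big(\hat P|\hat z|^2\big)=g|\hat u-\hat L\hat z|^2 .$$

Integration shows that $(z_*,u_*)$ minimizes $\mathcal J$ over the affine space of admissible pairs, with value $J_\infty$. By orthogonality,

$$\mathcal J(z,u)=J_\infty+\mathcal J(z-z_*,u-u_*).\tag{11}$$

Part (a) follows from (11) and $J_{R,T}\le\mathcal J(z,u)$.

For (b), choose pairs with $\mathcal J_T\le J_{R,T}+1/T$ for $T=1,2,\dots$, and extend them by zero. A subsequence converges weakly in the Hilbert space with norm $\mathcal J^{1/2}$. Its limit has $\mathcal J\le J_\infty+\Delta_\phi(R)$.

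For each $T_0$, the pairs that satisfy (5) on $(0,T_0)$ and have $u=0$ for $|x|>R$ form a closed affine set. Indeed, norm convergence implies convergence as distributions and, along a subsequence, convergence in $L^2_t$ for almost every $\lambda$. These sets are therefore weakly closed. The limit is thus admissible and has the required support, and (11) gives (b). ∎

**Remark 1.** An independent white initial state, as in [1], adds $\|z(T)\|^2$ to $\mathcal J_T$. This term is nonnegative, and it tends to zero for every pair used in our upper bounds. The results therefore also hold for that initial state, with an upper limit in Definition III.1.

### B. Proof of Lemma IV.2

We treat the upper half of the strip; the lower half is symmetric, with $x\to-\infty$. Let $Y$ be the finite set formed by the zeros of $a_3$ and the zeros and poles of $\varrho$. The function $\hat f$ continues along every path that avoids $Y$. All its branches decrease rapidly at the ends of horizontal strips.

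Let $\eta_0>0$ be maximal such that $\hat f$ is holomorphic on $0\le\Im\zeta<\eta_0$, and suppose $\eta_0<\eta$. Near each point $\zeta_j\in Y$ of height $\eta_0$, the function $\hat f$ is a convergent series in $(\zeta-\zeta_j)^{1/2}$ with finitely many negative powers. By maximality of $\eta_0$, some exponent outside $\{0,1,2,\dots\}$ has a nonzero coefficient. Let $s_0$ be the least such exponent over all $j$.

Move the inversion contour to $\Im\zeta=\eta_0+\epsilon$, with $\epsilon$ small, leaving loops around vertical cuts that rise from the $\zeta_j$. The horizontal pieces contribute $O(e^{-(\eta_0+\epsilon)x})$. By (F3), as $x\to+\infty$,

$$f(x)=x^{-s_0-1}e^{-\eta_0x}\Big(\sum_jc_je^{ix\Re\zeta_j}+o(1)\Big),$$

with the $c_j$ not all zero. These exponentials are linearly independent on $[0,1]$, and translation changes only the phases of the $c_j$. Hence

$$\int_R^{R+1}|f|^2dx\ge C^{-1}R^{-2s_0-2}e^{-2\eta_0R}$$

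for all large $R$. This contradicts the hypothesis. ∎

## Appendix II: Computation of the Edge Profile

*Proof of Lemma V.2.* Put $k=(1+\omega^2)^{1/4n}$. The sine transform in time of $\hat z_*$ is $\sqrt{2/\pi}\,\omega\hat\phi/(|\lambda|^{4n}+k^{4n})$. Partial fractions give

$$\frac1{|\lambda|^{4n}+k^{4n}}=\frac{k^{2-4n}}{2n}\sum_j\frac{m_j^2}{|\lambda|^2+k^2m_j^2}.$$

If $\nabla^2h=\zeta^2h$ on a ball centered at $x$, the spherical means of $h$ about $x$ equal $h(x)$ times those of $e^{\zeta x_1}$ about the origin. Since $\phi$ is radial, $G_\zeta*\phi=M(\zeta)G_\zeta$ for $|x|>R_0$.

Now apply (F4) with $r=R+s$ and $\omega=\sigma/\sqrt R$. This gives the exact formula

$$\mathcal SZ_R(s,\sigma)=\frac{\sigma\,k^{(d+1)/2-4n}}{2n(2\pi)^{d/2}}\sum_jm_j^{(d+1)/2}M(km_j)\,W(km_jr)\,e^{\theta R-km_jr}.$$

For fixed $(s,\sigma)$, we have $k\to1$ and $kr=R+s+\sigma^2/4n+o(1)$. The terms with $\Re m_j>\theta$ tend to zero. The terms for $m$ and $\bar m$ are conjugate, and together they tend to $\mathcal SZ$. By the bounds on $W$ in (F4), the same holds after differentiation in $s$.

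For the uniform bound, let $R\ge\max(1,2R_0)$. Since $|M(\zeta)|\le Ce^{R_0\Re\zeta}$ for $\Re\zeta>0$,

$$|\partial_s^l\mathcal SZ_R|\le C\sigma k^{C}e^{\theta R-k\theta(R+s-R_0)}\le C'\sigma k^Ce^{-\theta s-\theta(k-1)R/2},$$

with constants depending on $l$. We have $k\le(1+\sigma^2)^{1/4n}$, and concavity of $t\mapsto(1+t)^{1/4n}$ gives

$$R(k-1)\ge(1+\sigma^2)^{1/4n}-1\ge\sigma^{1/2n}-1 .$$

The stated bound follows. ∎
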